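# Near-Optimal Low-Order Deconvolution with Recursive Parseval Filterbanks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Least-squares deconvolution over recursive filters of order $s$ is a classical nonconvex problem. We show that it is solved up to constant factors by a convex program whose unknown is a Parseval filterbank. For every input, every output and every $n\ge s$, we compute in polynomial time a filter of order $2n$ whose squared error is at most $(n+1)/(n+1-s)$ times the global minimum at order $s$, up to any prescribed tolerance. Random rounding lowers the order to $n$ at the cost of a factor $O(\log n)$. Alternating this program with a subband-normalized step gives an iteration that converges at rate $1/2$ for every input, down to the minimax error $\sigma^2s\log(eN/s)$. Subband shrinkage cannot reach this error under any choice of hyperparameters.**

***Index Terms*—Deconvolution, filterbanks, minimax estimation, rational approximation, semidefinite programming.**

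## I. Introduction

Given $\boldsymbol x,\boldsymbol y\in\mathbb C^N$, deconvolution looks for a kernel $\boldsymbol w$ with a small value of

$$f(\boldsymbol w)=\|\boldsymbol w*\boldsymbol x-\boldsymbol y\|^2, \tag{1}$$

where $*$ is circular convolution and $\|\cdot\|$ is the Euclidean norm. When $\boldsymbol y$ is noisy, the kernel must also be simple.

Nenov, Lostanlen and Balazs [1] have resonant systems in mind, such as formants and Helmholtz resonators. They penalize the subbands of $\boldsymbol w$ in a fixed Parseval filterbank and minimize the resulting cost with an algorithm named SNAKE. Their convergence rate depends on the flatness of the input spectrum in each subband. They assess accuracy by simulation and leave the choice of hyperparameters open.

A system with few resonances is a recursive filter of low order. The direct approach is therefore to minimize (1) over filters of order $s$. This is the *output-error problem*, and it is not convex. The iterations in use since the 1960s [2], [3] and their successors [4] have no global guarantee. Moment hierarchies [5] converge without a polynomial time bound. The guarantees in [6] need a random input and a condition on the poles, and those in [7] depend on a stability margin.

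Global results exist for other criteria, notably the Hankel norm [8] and the maximum error over frequencies [9]. The quasi-convex relaxation of Sou, Megretski and Daniel [9] is the closest precedent of this article. We take from it the substitution of $p\bar q/|q|^2$ for a transfer function $p/q$.

That substitution works when the tolerance at each frequency is known. In least squares, only the sum of the squared tolerances is prescribed, and an unknown tolerance multiplies an unknown denominator. Our idea is to write the squared tolerance at frequency $k$ as $\lambda|\hat{\boldsymbol\psi}_k[k]|^2$, where $(\boldsymbol\psi_k)$ is an unknown Parseval filterbank *with the same denominator as the kernel*. The product then becomes a single variable, and the Parseval identity, which is a linear constraint, bounds the total error.

The main result (Theorem II.9) holds without assumptions on the data. For example, order $4s$ suffices to come within a factor $2$ of the optimum at order $s$, and order $O(s/\alpha)$ suffices for a factor $1+\alpha$. We know of no earlier polynomial-time method that loses only a constant in both the order and the error.

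The second result (Theorem III.5) is statistical. For every input, we compute a filter of order $4s$ with squared prediction error $O(\sigma^2s\log(eN/s))$. The closest bound we know is due to Ostrovskii [10]. It concerns the case where $\boldsymbol x$ is a unit impulse, it is larger by a factor $\log(eN)\log^2(es)$, and its estimator is not constrained to have low order. Section IV gives the matching lower bound.

Note. Let $[N]=\{0,\dots,N-1\}$, $z_k=e^{-2\pi\mathrm ik/N}$ and $\hat{\boldsymbol x}[k]=\sum_l\boldsymbol x[l]z_k^l$. We set $x_k=\hat{\boldsymbol x}[k]/\sqrt N$ and $y_k=\hat{\boldsymbol y}[k]/\sqrt N$, so that $f(\boldsymbol w)=\sum_k|y_k-x_k\hat{\boldsymbol w}[k]|^2$. The unit circle is $\mathbb T$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## II. Convex relaxation by Parseval filterbanks

**Definition II.1.** The set $\mathcal H_s$ of *filters of order at most $s$* consists of all $\boldsymbol h\in\mathbb C^N$ for which there are polynomials $p$ and $q\ne0$ of degree at most $s$ with

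$$q(z_k)\hat{\boldsymbol h}[k]=p(z_k)\quad\text{for all }k\in[N]. \tag{2}$$

We write $f_s^*=\inf_{\mathcal H_s}f$.

Note. The poles may be repeated, clustered, or on $\mathbb T$. Every sum of $s$ damped or undamped complex exponentials belongs to $\mathcal H_s$. Multiplying denominators shows that $\mathcal H_s\pm\mathcal H_r\subset\mathcal H_{s+r}$.

We identify a polynomial $u$ of degree at most $n$ with its coefficient vector, and define $b(z)\in\mathbb C^{n+1}$ by $u(z)=b(z)^*u$. Let $b_k=b(z_k)$. By the Fejér–Riesz theorem, the nonnegative trigonometric polynomials of degree at most $n$ are the functions $|u|^2$ on $\mathbb T$. Equivalently, they are the functions $b(z)^*Yb(z)$ with $Y\succeq0$.

**Definition II.2.** A *recursive Parseval filterbank of degree $n$* is a family $S_j(z)=b(z)^*Y_jb(z)$, $j\in[N]$, where the matrices $Y_j\succeq0$ have size $n+1$ and are not all zero. Its *denominator* is $Q=\sum_jS_j$.

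Note. Write $S_j=|u_j|^2$ and $Q=|q|^2$. The filters $\boldsymbol\psi_j$ with transfer functions $u_j/q$ satisfy $\sum_j\|\boldsymbol\psi_j*\boldsymbol v\|^2=\|\boldsymbol v\|^2$ for all $\boldsymbol v$, which is the Parseval property of [1].

The ratio $S_k(z_k)/Q(z_k)$ is the share of frequency $k$ captured by channel $k$. The next two lemmas show that these shares are limited essentially by their sum alone.

**Lemma II.3.** *Every recursive Parseval filterbank of degree $n$ satisfies*

$$\sum_{k:\,Q(z_k)>0}\frac{S_k(z_k)}{Q(z_k)}\le n+1. \tag{3}$$

*Proof.* Let $G=\sum_jY_j+\varepsilon I$. The norm of a positive semidefinite matrix is at most its trace, so $b_k^*Y_kb_k\le(b_k^*Gb_k)\operatorname{tr}(G^{-1}Y_k)$. These traces sum to at most $n+1$. Divide by $b_k^*Gb_k$, sum over $k$, and let $\varepsilon\to0$. ☐

The converse uses the change of basis of Barthe [11] and Forster [12], which we derive in the form needed here.

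**Lemma II.4.** *Let $0\le m<N$, and let $\theta_k\ge0$ satisfy $\sum_k\theta_k\le m+1$. There are polynomials $u_0,\dots,u_{N-1}$ of degree at most $m$, not all zero, such that*

$$\theta_k\sum_j|u_j(z_k)|^2\le|u_k(z_k)|^2\quad\text{for all }k\in[N]. \tag{4}$$

*Proof.* Put $d=m+1$ and take $b_k\in\mathbb C^d$. The case $\theta=0$ is trivial.

First suppose that $0<\sum_k\theta_k<d$ and $\max_k\theta_k<1$. For positive definite $G$, set

$$\Gamma(G)=\log\det G-\sum_k\theta_k\log(b_k^*Gb_k)-\operatorname{tr}G .$$

We show that $\Gamma$ attains its maximum. Let $\mu_1\le\dots\le\mu_d$ be the eigenvalues of $G$. Order the frequencies $k_1,\dots,k_N$ so that $\beta_i=b_{k_i}^*Gb_{k_i}$ is nondecreasing.

For $i\le d$, the Vandermonde vectors $b_{k_1},\dots,b_{k_i}$ are linearly independent, and there are finitely many such families. Hence $v^*Gv\le D\beta_i$ for all unit vectors $v$ in their span, with $D$ independent of $G$. The Courant–Fischer theorem gives $\mu_{\min(i,d)}\le D\beta_i$ for every $i$. Up to an additive constant, $\Gamma(G)$ is thus at most

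$$\sum_{i<d}(1-\theta_{k_i})\log\frac{\mu_i}{\mu_d}+\Big(d-\sum_k\theta_k\Big)\log\mu_d-\mu_d .$$

This tends to $-\infty$ when $\mu_d\to0$, when $\mu_d\to\infty$, and when $\mu_1/\mu_d\to0$. So a maximizer $G$ exists. Its gradient vanishes:

$$\sum_k\theta_k\frac{b_kb_k^*}{b_k^*Gb_k}=G^{-1}-I .$$

Let $u_k=\sqrt{\theta_k}\,Gb_k/\sqrt{b_k^*Gb_k}$. Then $\sum_ju_ju_j^*=G-G^2\preceq G$ and $|u_k(z_k)|^2=\theta_kb_k^*Gb_k$. This proves (4).

Next suppose only that $\sum_k\theta_k<d$. The set $H=\{k:\theta_k\ge1\}$ has at most $m$ elements. Replace $\theta_k$ by zero on $H$, apply the previous cases with degree $m-|H|$, and multiply every $u_j$ by $\prod_{k\in H}(z-z_k)$. Both sides of (4) then vanish on $H$.

Finally, if $\sum_k\theta_k=d$, apply the result to $(1-\varepsilon)\theta$, normalize $\sum_j\|u_j\|^2=1$, and take a convergent subsequence as $\varepsilon\to0$. ☐

**Definition II.5.** Let $1\le n<N$. Define $a_k\in\mathbb C^{2n+2}$ by $a_k^*(q,p)=y_kq(z_k)-x_kp(z_k)$ for polynomials $q,p$ of degree at most $n$. Given $\lambda\ge0$, the *Parseval filterbank relaxation* $\mathrm{PFR}_n(\lambda)$ asks for positive semidefinite matrices $X$ of size $2n+2$ and $Y_0,\dots,Y_{N-1}$ of size $n+1$ such that

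$$\sum_jY_j=X_{qq},\qquad\operatorname{tr}X_{qq}=1, \tag{5}$$

$$a_k^*Xa_k\le\lambda\,b_k^*Y_kb_k\quad\text{for all }k\in[N]. \tag{6}$$

Here $X_{qq}$ is the upper left block of $X$. We denote by $\lambda_n$ the infimum of the feasible values of $\lambda$.

For fixed $\lambda$, this is a semidefinite program. Feasibility is preserved when $\lambda$ increases.

**Proposition II.6.** *For $0\le s\le n$, we have $\lambda_n\le f_s^*/(n+1-s)$.*

*Proof.* Take $\boldsymbol h\in\mathcal H_s$ with $p,q$ as in (2), and any $\lambda>f(\boldsymbol h)/(n+1-s)$. Apply Lemma II.4 with $m=n-s$ and $\theta_k=|y_k-x_k\hat{\boldsymbol h}[k]|^2/\lambda$. Set

$$X=\sum_j(qu_j,pu_j)(qu_j,pu_j)^*,\qquad Y_j=(qu_j)(qu_j)^*.$$

Then $\sum_jY_j=X_{qq}\neq0$. By (2) and (4),

$$a_k^*Xa_k=\lambda|q(z_k)|^2\,\theta_k\sum_j|u_j(z_k)|^2\le\lambda|q(z_k)u_k(z_k)|^2=\lambda\,b_k^*Y_kb_k .$$

Dividing all matrices by $\operatorname{tr}X_{qq}$ gives a feasible point. ☐

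Note. The factors $u_j$ cancel in the transfer function and only record where the error lies. They are a soft analogue of the error locator of Welch and Berlekamp [13].

We now turn a matrix into a filter. Write $X=\sum_{i=1}^{2n+2}(q_i,p_i)(q_i,p_i)^*$, and set

$$Q=\sum_i|q_i|^2,\qquad P=\sum_ip_i\overline{q_i},\qquad A_k=a_k^*Xa_k .$$

All three depend linearly on $X$. Under (5), $Q$ is the denominator of the filterbank $(Y_j)$. When $Q>0$ on $\mathbb T$, define

$$\mathcal E(X)=\sum_k\frac{A_k}{Q(z_k)} .$$

**Lemma II.7.** *If $Q>0$ on $\mathbb T$, then $\hat{\boldsymbol w}[k]=P(z_k)/Q(z_k)$ defines $\boldsymbol w\in\mathcal H_{2n}$ with $f(\boldsymbol w)\le\mathcal E(X)$.*

*Proof.* On $\mathbb T$, the functions $z^nP$ and $z^nQ$ are polynomials of degree at most $2n$. At $z_k$, the Cauchy–Schwarz inequality gives

$$|y_kQ-x_kP|^2=\Big|\sum_i(y_kq_i-x_kp_i)\overline{q_i}\Big|^2\le A_kQ .$$

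Divide by $Q^2$ and sum over $k$. ☐

Gaussian rounding, a standard device for semidefinite relaxations [14], avoids doubling the order.

**Lemma II.8.** *Suppose that $Q>0$ on $\mathbb T$. Let $(q,p)=\sum_ig_i(q_i,p_i)$, with independent standard complex Gaussians $g_i$. With probability at least $1/2$, the formula $\hat{\boldsymbol w}'[k]=p(z_k)/q(z_k)$ defines $\boldsymbol w'\in\mathcal H_n$ with $f(\boldsymbol w')\le C\log(n+1)\,\mathcal E(X)$.*

*Proof.* We first bound $|q|^2/Q$ from below. The curve $\phi(z)=(q_i(z))_i/\sqrt{Q(z)}$ lies on the unit sphere of $\mathbb C^{2n+2}$. Almost every real hyperplane through the origin meets it for at most $2n$ values of $z\in\mathbb T$. By Crofton's formula [15], its length is $\pi$ times the mean number of intersections, hence at most $2\pi n$. For $0<\rho\le1$, it therefore has a $\rho$-net of at most $7(n+1)/\rho$ points.

For a unit vector $\phi$, we have $\Pr(|g^\top\phi|\le u)\le u^2$. Choose $\rho=1/(3584(n+1)^2)$. A union bound shows that, with probability at least $7/8$, we have $|g^\top\phi|\ge8\rho\sqrt{n+1}$ on the net. By Markov's inequality, $\|g\|\le4\sqrt{n+1}$ with probability at least $7/8$. On both events,

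$$|q|^2/Q=|g^\top\phi|^2\ge\delta:=16\rho^2(n+1)\quad\text{on }\mathbb T. \tag{7}$$

Now fix $k$. The variables $\alpha=y_kq(z_k)-x_kp(z_k)$ and $\beta=q(z_k)$ are jointly circular Gaussian. Write $\alpha=\zeta\beta+\alpha'$ with $\alpha'$ independent of $\beta$, so that $|\zeta|^2Q(z_k)+\mathbb E|\alpha'|^2=A_k$. The variable $U_k=|\beta|^2/Q(z_k)$ is standard exponential. Thus

$$\mathbb E\big[|\alpha/\beta|^2\,\mathbf 1_{U_k\ge\delta}\big]\le|\zeta|^2+\frac{\mathbb E|\alpha'|^2}{Q(z_k)}\int_\delta^\infty\frac{e^{-u}}u\,du\le\frac{A_k}{Q(z_k)}\log\frac e\delta .$$

With probability at least $3/4$, the sum of these truncated variables is at most $4\log(e/\delta)\mathcal E(X)$. Under (7), that sum equals $f(\boldsymbol w')$. ☐

Let $\kappa$ be the ratio of the largest to the smallest nonzero value of $|x_k|^2$. Running times count arithmetic operations, square roots and comparisons.

**Theorem II.9.** *Let $\boldsymbol x,\boldsymbol y\in\mathbb C^N$ with $\boldsymbol x\ne0$, let $1\le n<N$, and let $0<\varepsilon<1$. In time polynomial in $N$, $\log\kappa$ and $\log(1/\varepsilon)$, one can compute $\boldsymbol w\in\mathcal H_{2n}$ such that, for every $s\le n$,*

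$$f(\boldsymbol w)\le\frac{n+1}{n+1-s}\,f_s^*+\varepsilon\|\boldsymbol y\|^2. \tag{8}$$

*One can also sample $\boldsymbol w'\in\mathcal H_n$ for which, with probability at least $1/2$, $f(\boldsymbol w')$ is at most $C\log(n+1)$ times the right-hand side.*

*Proof.* An exactly feasible point with $Q>0$ satisfies $\mathcal E(X)\le(n+1)\lambda$, by (6) and Lemma II.3. We show that an approximate solution is enough.

*Reductions.* Let $\Lambda=\{k:x_k\ne0\}$. Frequencies outside $\Lambda$ add the same constant to $f$ for every filter, so we may set $y_k=0$ there. If $\boldsymbol y=0$ or $|\Lambda|\le n$, polynomial interpolation gives $f=0$. Otherwise, rescale so that $\|\boldsymbol y\|=\max_k|x_k|=1$. Proposition II.6 with $s=0$ shows that $\lambda=1$ is feasible.

The points $z_k$ are at least $4/N$ apart. Lagrange's formula therefore gives the following fact.

(L) A vector-valued polynomial of degree at most $n$ whose norm is at most $1$ at $n+1$ of the points $z_k$ has norm at most $N^N$ on $\mathbb T$.

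*Solving the program.* A feasible point with $\lambda\le1$ has $A_k\le Q(z_k)\le N$. Hence $\sum_i|p_i(z_k)|^2\le4N\kappa$ on $\Lambda$, and (L) gives $\operatorname{tr}X\le M:=1+4\kappa N^{2N+1}$.

Consider the positive semidefinite tuples that satisfy (5) and $\operatorname{tr}X\le M$. They form a compact convex set. Within its affine hull, this set contains a ball of radius $N^{-C}$ around $X=I/(n+1)$, $Y_j=I/(N(n+1))$. The ellipsoid method [16] minimizes the convex function $\max_k(A_k-\lambda S_k(z_k))$ over it to accuracy $\gamma\in(0,1)$, in time polynomial in $N$ and $\log(M/\gamma)$.

Accept $\lambda$ if the value found is at most $\gamma$. Every feasible $\lambda$ is accepted. Bisection on $[0,1]$ thus yields $\lambda\le\lambda_n+\gamma$ and a tuple satisfying (5) with $A_k\le\lambda S_k(z_k)+\gamma$ for all $k$.

*Making the denominator positive.* Let $\Lambda_0\subset\Lambda$ consist of $n$ frequencies at which $Q(z_k)$ is smallest. Since $Q$ has mean $1$ on $\mathbb T$, (L) gives $Q(z_k)\ge N^{-2N}$ on $\Lambda\setminus\Lambda_0$.

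Let $p_0$, of degree less than $n$, interpolate $y_k/x_k$ on $\Lambda_0$. Then $|p_0|\le\sqrt\kappa N^N$ on $\mathbb T$. Set

$$\tilde X=X+\sqrt\gamma\,(1,p_0)(1,p_0)^*,$$

so that $\tilde Q=Q+\sqrt\gamma>0$. We have $\tilde A_k=A_k$ on $\Lambda_0$, $\tilde A_k\le A_k+4\sqrt\gamma\,\kappa N^{2N}$ on $\Lambda\setminus\Lambda_0$, and $\tilde A_k=0$ outside $\Lambda$. In all three cases,

$$\tilde A_k\le\lambda S_k(z_k)+\gamma'\tilde Q(z_k),\qquad\gamma'=5\sqrt\gamma\,\kappa N^{4N}. \tag{9}$$

Lemma II.3 now gives

$$\mathcal E(\tilde X)\le(n+1)(\lambda_n+\gamma)+N\gamma'.$$

This is at most $(n+1)\lambda_n+\varepsilon$ for a value of $\gamma$ with $\log(1/\gamma)=O(N\log N+\log(\kappa/\varepsilon))$. Proposition II.6 and Lemmas II.7 and II.8 finish the proof. ☐

Note. For $n=s$, rounding gives order at most $s$ and an approximation ratio $O(s\log(s+1))$, independent of $N$ and $\boldsymbol x$. Moreover, $(n+1-s)\lambda_n$ is a lower bound on $f_s^*$, against which the output of any local method can be checked.

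Note. For real $\boldsymbol x$ and $\boldsymbol y$, averaging $(\tilde X,Y_j)$ with $(\overline{\tilde X},\overline{Y_{-j}})$ preserves (9). The filter $\boldsymbol w$ is then real. The rounded filter $\boldsymbol w'$ is complex in general.

The convolution need not be circular. Let $\mathcal B_s(\boldsymbol x)$ be the set of $\boldsymbol v\in\mathbb C^N$ that satisfy some difference equation

$$\sum_{j=0}^sq[j]\,\boldsymbol v[l-j]=\sum_{j=0}^sp[j]\,\boldsymbol x[l-j],\qquad s\le l<N, \tag{10}$$

with $q\ne0$. It contains the response to $\boldsymbol x$ of every linear time-invariant system of order $s$, stable or not, from every initial state.

**Corollary II.10.** *Let $1\le s\le n<N/2$ and $\boldsymbol x,\boldsymbol y\in\mathbb C^N$. In time polynomial in $N$ and $\log(1/\varepsilon)$, one can compute $\boldsymbol v\in\mathcal B_{2n}(\boldsymbol x)$ with*

$$\|\boldsymbol v-\boldsymbol y\|^2\le\frac{n+1}{n+1-s}\operatorname{dist}\big(\boldsymbol y,\mathcal B_s(\boldsymbol x)\big)^2+\varepsilon\|\boldsymbol y\|^2 .$$

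*Proof.* With $v_k=\hat{\boldsymbol v}[k]/\sqrt N$, equation (10) is equivalent to $q(z_k)v_k=x_kp(z_k)+r(z_k)$ for some polynomial $r$ of degree less than $s$.

In Definition II.5, replace the vector $(x_kp(z_k))_k$ by a general element of

$$\mathcal W=\big\{(x_kp(z_k)+r(z_k))_k:\ \deg p\le n,\ \deg r<n\big\},$$

written in an orthonormal basis of $\mathcal W$. Proposition II.6 still holds, because $\deg(ru_j)<n$. Lemma II.7 returns $v_k=\sum_i(x_kp_i+r_i)\overline{q_i}/Q$, evaluated at $z_k$. This vector lies in $\mathcal B_{2n}(\boldsymbol x)$, because $\deg(z^nr_i\overline{q_i})<2n$.

In the proof of Theorem II.9, take $\Lambda=[N]$. The orthonormal coordinates give $\operatorname{tr}X\le1+4N^2$. In the last step, take $p_0=0$ and let $r_0$ interpolate $y_k$ on $\Lambda_0$. The number $\kappa$ no longer appears. ☐

For $\boldsymbol x=0$, this is the problem of finding the nearest sequence that obeys a linear recurrence, also known as Hankel structured low-rank approximation.

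## III. Subband normalization at the minimax rate

From now on, $\boldsymbol y=\boldsymbol h*\boldsymbol x+\boldsymbol\eta$, where $\boldsymbol\eta$ is noise and $\boldsymbol h\in\mathbb C^N$ is arbitrary. Fix $1\le s\le N/5$ and let

$$\Delta_s=\inf_{\boldsymbol h'\in\mathcal H_s}\|(\boldsymbol h-\boldsymbol h')*\boldsymbol x\| .$$

One application of Theorem II.9 only guarantees an error of order $\Delta_s+\|\boldsymbol\eta\|$. To remove the noise, we alternate it with a step that fits one gain per subband. The alternation follows the scheme of Hegde, Indyk and Schmidt [17], and the subbands are chosen by a best-basis search [18], [19].

**Definition III.1.** Start from the interval $[0,2^{\lceil\log_2N\rceil})$ and, at most $K$ times, bisect a current interval of length at least $2$. The nonempty intersections of the resulting intervals with $[N]$ form a *$K$-partition*. Its *filterbank* consists of the filters $\boldsymbol\psi_I$ with $\hat{\boldsymbol\psi}_I=\mathbf 1_I$, one for each part $I$. We denote by $\mathcal G_K$ the union of the linear spans of all these filterbanks.

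These filterbanks are Parseval. Taking common refinements gives $\mathcal G_K-\mathcal G_K\subset\mathcal G_{2K}$.

Rational functions are known to be well approximated by splines with free knots [20]. We need a *relative* bound at each frequency, since such a bound survives multiplication by any input spectrum. It follows from a weak-type inequality in the spirit of Macintyre and Fuchs [21].

**Lemma III.2.** *Let $R=p/q\not\equiv0$ with $\deg p,\deg q\le r$, where $r\ge1$. For $u>0$, the set $\{z\in\mathbb T:|R'(z)/R(z)|>u\}$ has normalized measure at most $32r/u$.*

*Proof.* Let $F$ be a finite sum of functions $1/(1-\zeta z)$ with $|\zeta|\le1$. Then $\operatorname{Re}F\ge0$ in the unit disc. For $v>0$, the bounded harmonic function $\operatorname{Re}(F/(F+v))$ is nonnegative, and is at least $1/2$ where $|F|\ge v$. By the mean value property, $\{|F|\ge v\}\cap\mathbb T$ has measure at most $2F(0)/v$.

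On $\mathbb T$, the function $z/(z-\zeta)$ equals $\overline{1/(1-\bar\zeta z)}$ if $|\zeta|\le1$, and $1-1/(1-z/\zeta)$ otherwise. Summing over the roots of $p$ and $q$ gives

$$|R'/R|\le2r+|F_1|+\dots+|F_4|,$$

with each $F_i$ as above and $\sum_iF_i(0)\le2r$. For $u\ge4r$, take $v=u/8$. For $u<4r$, the claimed bound exceeds $1$. ☐

**Proposition III.3.** *Let $1\le r\le N$ and $K_r=\lceil6100\,r\log_2(2N/r)\rceil$. For every $\boldsymbol d\in\mathcal H_r$, there is $\boldsymbol g\in\mathcal G_{K_r}$ with*

$$|\hat{\boldsymbol d}[k]-\hat{\boldsymbol g}[k]|\le\tfrac1{15}|\hat{\boldsymbol d}[k]|\quad\text{for all }k\in[N]. \tag{11}$$

*Proof.* Take $p,q$ as in (2) and let $R=p/q$. For a dyadic length $L\ge2$, put $u=N/(60\pi L)$. Let $\Omega_L$ be the set of $\omega\in[0,N)$ such that $|R'/R|>u$ at $e^{-2\pi\mathrm i\omega/N}$, including zeros and poles of $R$. If $p=0$, let $\Omega_L$ be empty.

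By Lemma III.2, $\Omega_L$ has length at most $1920\pi rL$. Its boundary points on the circle are zeros of the trigonometric polynomial $|p'q-pq'|^2-u^2|pq|^2$, which has degree at most $2r$. If that polynomial vanishes identically, $\Omega_L$ is empty. So $\Omega_L$ is a union of at most $5r$ intervals.

Call a dyadic interval of length $L$ *bad* if it meets $\Omega_L$ or contains some $k\in[N]$ with $q(z_k)=0$. The number of bad intervals of length $L$ is at most $1920\pi r+10r+r\le6100r$. It is also at most $2N/L$. Use the first bound for $L\le N/r$ and the second for $L>N/r$. The total over all lengths is at most $6100r\log_2(N/r)+4r\le K_r$.

Starting from the root, bisect bad intervals until none remains. On each part, let $\hat{\boldsymbol g}$ equal the value of $\hat{\boldsymbol d}$ at the first frequency of that part. The error is zero on singletons, and everywhere if $p=0$. On any other part, $\hat{\boldsymbol d}[k]=R(z_k)$, and a continuous branch of $\log R$ varies by at most $2\pi uL/N=1/30$. Since $e^{1/30}-1<1/15$, this proves (11). ☐

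Fix a tolerance $\varepsilon>0$. Theorem II.9 with $n=2s$ provides a map $\mathrm{Proj}:\mathbb C^N\to\mathcal H_{4s}$ such that

$$\|\mathrm{Proj}(\boldsymbol v)*\boldsymbol x-\boldsymbol v\|\le\tfrac32\|\boldsymbol h'*\boldsymbol x-\boldsymbol v\|+\varepsilon\quad\text{for all }\boldsymbol h'\in\mathcal H_s. \tag{12}$$

It takes the place of the proximal operator of SNAKE.

---

**Algorithm 1** Subband-normalized deconvolution with order projection

**Require:** $\boldsymbol x,\boldsymbol y$, order $s$, number of iterations $T$

1. Set $K=K_{5s}$ and $\boldsymbol w^{(0)}=\mathrm{Proj}(\boldsymbol y)$.
2. For $t=0,\dots,T-1$:
   - Set $\boldsymbol r=\boldsymbol y-\boldsymbol w^{(t)}*\boldsymbol x$.
   - Find a $K$-partition that maximizes $\sum_I|\langle\boldsymbol r,\boldsymbol\psi_I*\boldsymbol x\rangle|^2/\|\boldsymbol\psi_I*\boldsymbol x\|^2$.
   - Set $\boldsymbol g=\sum_I\big(\langle\boldsymbol r,\boldsymbol\psi_I*\boldsymbol x\rangle/\|\boldsymbol\psi_I*\boldsymbol x\|^2\big)\boldsymbol\psi_I$.
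   - Set $\boldsymbol w^{(t+1)}=\mathrm{Proj}\big((\boldsymbol w^{(t)}+\boldsymbol g)*\boldsymbol x\big)$.
3. Return $\boldsymbol w^{(T)}$.

---

The inner product is linear in its first argument, and $0/0=0$. The vectors $\boldsymbol\psi_I*\boldsymbol x$ are orthogonal, so $\boldsymbol g$ minimizes $\|\boldsymbol r-\boldsymbol g*\boldsymbol x\|$ over $\mathcal G_K$. The partition is found in polynomial time by dynamic programming over pairs consisting of a dyadic interval and a number of bisections.

**Theorem III.4.** *Let $Z$ be the supremum of $|\langle\boldsymbol\eta,\boldsymbol v\rangle|$ over unit vectors $\boldsymbol v\in\mathcal G_{2K}*\boldsymbol x$. For all $\boldsymbol x\neq0$, $\boldsymbol h$ and $\boldsymbol\eta$, the iterates of Algorithm 1 satisfy*

$$\|(\boldsymbol w^{(t)}-\boldsymbol h)*\boldsymbol x\|\le\tfrac52\,2^{-t}\|\boldsymbol\eta\|+11\Delta_s+10Z+2\varepsilon. \tag{13}$$

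*Proof.* Fix $\boldsymbol h'\in\mathcal H_s$. Put $\Delta=\|(\boldsymbol h-\boldsymbol h')*\boldsymbol x\|$ and $e_t=\|(\boldsymbol w^{(t)}-\boldsymbol h')*\boldsymbol x\|$. By (12) and the triangle inequality,

$$\|(\mathrm{Proj}(\boldsymbol v)-\boldsymbol h')*\boldsymbol x\|\le\tfrac52\|\boldsymbol v-\boldsymbol h'*\boldsymbol x\|+\varepsilon. \tag{14}$$

In particular, $e_0\le\frac52(\Delta+\|\boldsymbol\eta\|)+\varepsilon$.

The difference $\boldsymbol d=\boldsymbol h'-\boldsymbol w^{(t)}$ lies in $\mathcal H_{5s}$. Proposition III.3 gives $\boldsymbol g'\in\mathcal G_K$ with $\|(\boldsymbol d-\boldsymbol g')*\boldsymbol x\|\le e_t/15$. Let $\boldsymbol u=(\boldsymbol g-\boldsymbol g')*\boldsymbol x$, which lies in $\mathcal G_{2K}*\boldsymbol x$. Expanding $\|\boldsymbol r-\boldsymbol g*\boldsymbol x\|^2\le\|\boldsymbol r-\boldsymbol g'*\boldsymbol x\|^2$ gives

$$\|\boldsymbol u\|^2\le2\operatorname{Re}\langle\boldsymbol r-\boldsymbol g'*\boldsymbol x,\boldsymbol u\rangle .$$

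Moreover,

$$\boldsymbol r-\boldsymbol g'*\boldsymbol x=(\boldsymbol d-\boldsymbol g')*\boldsymbol x+(\boldsymbol h-\boldsymbol h')*\boldsymbol x+\boldsymbol\eta .$$

Hence $\|\boldsymbol u\|\le2(e_t/15+\Delta+Z)$, and $\|(\boldsymbol g-\boldsymbol d)*\boldsymbol x\|\le e_t/5+2\Delta+2Z$. Applying (14) to $\boldsymbol v=(\boldsymbol w^{(t)}+\boldsymbol g)*\boldsymbol x$ yields

$$e_{t+1}\le\tfrac12e_t+5\Delta+5Z+\varepsilon .$$

By induction, $e_t\le\frac52\,2^{-t}\|\boldsymbol\eta\|+10\Delta+10Z+2\varepsilon$. Add $\Delta$ and take the infimum over $\boldsymbol h'$. ☐

We call $\boldsymbol\eta$ *$\sigma$-sub-Gaussian* if $\mathbb E\exp(\operatorname{Re}\langle\boldsymbol\eta,\boldsymbol v\rangle)\le\exp(\sigma^2\|\boldsymbol v\|^2/2)$ for all $\boldsymbol v\in\mathbb C^N$. This covers every centered Gaussian noise, real or complex, with covariance at most $\sigma^2I$.

**Theorem III.5.** *Let $\boldsymbol\eta$ be $\sigma$-sub-Gaussian, $T=\lceil\log_2N\rceil$ and $\varepsilon\le\sigma$. For all $\boldsymbol x\ne0$, $\boldsymbol h$ and $\tau>0$, the output $\boldsymbol w\in\mathcal H_{4s}$ of Algorithm 1 satisfies, with probability at least $1-e^{-\tau}$,*

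$$\|(\boldsymbol w-\boldsymbol h)*\boldsymbol x\|^2\le C\Big(\Delta_s^2+\sigma^2s\log\frac{eN}s+\sigma^2\tau\Big). \tag{15}$$

*The same bound without the last term holds in expectation.*

*Proof.* There are at most $4^{2K+1}$ binary trees with at most $2K$ internal nodes. So $\mathcal G_{2K}*\boldsymbol x$ is a union of at most that many subspaces, each of real dimension at most $4K+2$. The unit sphere of each has a $\frac12$-net of at most $5^{4K+2}$ points.

The quantity $Z$ is at most twice the maximum of $\operatorname{Re}\langle\boldsymbol\eta,\boldsymbol v\rangle$ over these nets. Chernoff's bound and a union bound give $Z^2\le C\sigma^2(K+\tau)$ with probability at least $1-e^{-\tau}/2$. The same argument gives $\|\boldsymbol\eta\|^2\le C\sigma^2(N+\tau)$ with that probability.

Insert both bounds into (13), and use $2^{-T}\le1/N$ and $K\le Cs\log(eN/s)$. Integrating the tail gives the bound in expectation. ☐

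Note. For real signals, replace $\boldsymbol g$ by its real part and use the real version of $\mathrm{Proj}$. For real $\boldsymbol h'$, this does not increase $\|(\boldsymbol g-\boldsymbol d)*\boldsymbol x\|$. Both theorems then hold with real iterates and with $\Delta_s$ taken over real filters.

The only remaining hyperparameter is $s$. The selection rule of Goldenshluger and Lepski [22] removes it.

**Corollary III.6.** *Given $\boldsymbol x$, $\boldsymbol y$ and $\sigma$, one can compute a filter from $O(\log N)$ runs of Algorithm 1 which, with probability at least $1-e^{-\tau}$, satisfies (15) for all $1\le s\le N/10$ at once.*

*Proof.* Let $\boldsymbol w_s$ be the output at order $s$, for each power of two $s\le N/5$. Put $\Phi_s=\sigma\sqrt{s\log(eN/s)}$, which increases with $s$. Apply Theorem III.5 with $\tau+s$ in place of $\tau$. With probability at least $1-e^{-\tau}$, all these orders satisfy

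$$\|(\boldsymbol w_s-\boldsymbol h)*\boldsymbol x\|\le C_1(\Delta_s+\Phi_s+\sigma\sqrt\tau)$$

for an absolute constant $C_1$. Define

$$B_s=\max_{r\ge s}\big[\|(\boldsymbol w_r-\boldsymbol w_s)*\boldsymbol x\|-2C_1\Phi_r\big]_+ ,$$

and return $\boldsymbol w_{\hat s}$, where $\hat s$ minimizes $B_s+2C_1\Phi_s$. On the event above, $B_s\le2C_1(\Delta_s+\sigma\sqrt\tau)$. For each candidate $s$,

$$\|(\boldsymbol w_{\hat s}-\boldsymbol w_s)*\boldsymbol x\|\le B_{\min(s,\hat s)}+2C_1\Phi_{\max(s,\hat s)}\le2(B_s+2C_1\Phi_s).$$

The triangle inequality gives (15) for powers of two. Round other values of $s$ upward. ☐

## IV. Lower bounds

We first check that the rate in (15) is optimal for each individual input without spectral zeros.

**Proposition IV.1.** *Let $\boldsymbol\eta$ be circular complex white Gaussian noise of variance $\sigma^2$, and suppose that no $x_k$ vanishes. Every estimator $\boldsymbol w$ satisfies*

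$$\sup_{\boldsymbol h\in\mathcal H_s}\mathbb E\|(\boldsymbol w-\boldsymbol h)*\boldsymbol x\|^2\ge c\,\sigma^2s\log\frac{eN}s .$$

*Proof.* If $\hat{\boldsymbol h}$ has at most $s$ nonzero entries, then (2) holds with $p=0$ and with $q$ vanishing at those frequencies. So $(x_k\hat{\boldsymbol h}[k])_k$ can be any $s$-sparse vector, and it is observed in white Gaussian noise. The minimax squared error for $s$-sparse vectors of length $N$ is at least $c\sigma^2s\log(eN/s)$ [23]. ☐

Note. Dividing (15) by $\min_k|\hat{\boldsymbol x}[k]|^2$ bounds the kernel error $\|\boldsymbol w-\boldsymbol h\|^2$. Suppose that half of the frequencies have power within a constant factor of this minimum, as for the inverse-square envelope of Brownian noise. Restricting the proof above to those frequencies shows that this bound is also minimax up to a constant. We do not claim optimality of the kernel error for other inputs.

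The next result shows that no rule for choosing the hyperparameters of [1] attains (15).

**Proposition IV.2.** *Let $\boldsymbol\eta$ be real white Gaussian noise of variance $\sigma^2$. Let $\boldsymbol w$ be the output of ridge regression or of SNAKE. The filterbank, the penalties and the number of iterations may all depend on $\boldsymbol h$ and $\boldsymbol\eta$. Then*

$$\mathbb E\|(\boldsymbol w-\boldsymbol h)*\boldsymbol x\|^2\ge c\sum_{0<k<N/2}\min\big(|x_k\hat{\boldsymbol h}[k]|^2,\sigma^2\big). \tag{16}$$

*In particular, let $N\ge16$, let $\boldsymbol x$ be the unit impulse, and let $\boldsymbol h[l]=\sigma\cos(\pi l/N)$. Then this risk is at least $c\sigma^2\sqrt N$, whereas Algorithm 1 with $s=2$ has risk at most $C\sigma^2\log N$.*

*Proof.* SNAKE starts each subband kernel at zero. Its gradient step and its proximal step keep the $k$-th Fourier coefficient in $\mathbb R\,\overline{x_k}y_k$, and its synthesis step combines these coefficients with real weights. Thus $x_k\hat{\boldsymbol w}[k]\in\mathbb Ry_k$. The same holds for ridge regression.

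Write $y_k=\mu+\xi$ with $\mu=x_k\hat{\boldsymbol h}[k]$. For $0<k<N/2$, the variable $\xi$ is circular Gaussian with variance $\sigma^2$. If $\varphi$ is the angle between $\mu\ne0$ and $\xi$, then

$$\operatorname{dist}(\mu,\mathbb Ry_k)=\frac{|\mu||\xi||\sin\varphi|}{|\mu+\xi|}\ge\tfrac12\min(|\mu|,|\xi|)\,|\sin\varphi| .$$

The angle $\varphi$ is uniform and independent of $|\xi|$. Squaring and taking expectations proves (16).

In the example, summing geometric series gives

$$\hat{\boldsymbol h}[k]=\frac{\sigma}{1-e^{\mathrm i\pi/N}z_k}+\frac{\sigma}{1-e^{-\mathrm i\pi/N}z_k},$$

so $\boldsymbol h\in\mathcal H_2$. For $1\le k\le N/4$,

$$|\operatorname{Im}\hat{\boldsymbol h}[k]|=\frac\sigma2\Big(\cot\frac{\pi(k-\frac12)}N+\cot\frac{\pi(k+\frac12)}N\Big)\ge\frac{\sigma N}{8k}.$$

Since $x_k=N^{-1/2}$, each $k\le\sqrt N$ contributes at least $c\sigma^2$ to (16). The upper bound is Theorem III.5. ☐

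## V. Conclusion

When the Parseval filterbank is an unknown that shares its denominator with the kernel, least-squares deconvolution at low order admits a convex relaxation that loses only constant factors. Combined with subband normalization, this relaxation gives a low-order estimate at the minimax rate, with a convergence factor that does not depend on the input spectrum.

These results are theoretical. The semidefinite programs are large, the constants in Section III are not optimized, and no simulation is reported. The computed filters may have poles on both sides of the unit circle, so they need not be both causal and stable. It remains open whether a constant approximation ratio is possible with no increase in the order.

## References

[1] R. Nenov, V. Lostanlen, and P. Balazs, "Robust deconvolution with Parseval filterbanks."

[2] C. Sanathanan and J. Koerner, "Transfer function synthesis as a ratio of two complex polynomials," *IEEE Transactions on Automatic Control*, vol. 8, 1963.

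[3] K. Steiglitz and L. McBride, "A technique for the identification of linear systems," *IEEE Transactions on Automatic Control*, vol. 10, 1965.

[4] J. M. Hokanson and C. C. Magruder, "Least squares rational approximation," arXiv:1811.12590, 2018.

[5] F. Bugarin, D. Henrion, and J. B. Lasserre, "Minimizing the sum of many rational functions," *Mathematical Programming Computation*, vol. 8, 2016.

[6] M. Hardt, T. Ma, and B. Recht, "Gradient descent learns linear dynamical systems," *Journal of Machine Learning Research*, vol. 19, 2018.

[7] P. Shah, B. N. Bhaskar, G. Tang, and B. Recht, "Linear system identification via atomic norm regularization," in *Proceedings of the IEEE Conference on Decision and Control*, 2012.

[8] V. M. Adamjan, D. Z. Arov, and M. G. Krein, "Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem," *Mathematics of the USSR-Sbornik*, vol. 15, 1971.

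[9] K. C. Sou, A. Megretski, and L. Daniel, "A quasi-convex optimization approach to parameterized model order reduction," *IEEE Transactions on Computer-Aided Design of Integrated Circuits and Systems*, vol. 27, 2008.

[10] D. M. Ostrovskii, "Near-optimal and tractable estimation under shift-invariance," arXiv:2411.03383, version of June 2026.

[11] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Inventiones Mathematicae*, vol. 134, 1998.

[12] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *Journal of Computer and System Sciences*, vol. 65, 2002.

[13] L. R. Welch and E. R. Berlekamp, "Error correction for algebraic block codes," U.S. Patent 4,633,470, 1986.

[14] Z.-Q. Luo, N. D. Sidiropoulos, P. Tseng, and S. Zhang, "Approximation bounds for quadratic optimization with homogeneous quadratic constraints," *SIAM Journal on Optimization*, vol. 18, 2007.

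[15] L. A. Santaló, *Integral Geometry and Geometric Probability*. Addison-Wesley, 1976.

[16] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[17] C. Hegde, P. Indyk, and L. Schmidt, "Approximation algorithms for model-based compressive sensing," *IEEE Transactions on Information Theory*, vol. 61, 2015.

[18] R. R. Coifman and M. V. Wickerhauser, "Entropy-based algorithms for best basis selection," *IEEE Transactions on Information Theory*, vol. 38, 1992.

[19] D. L. Donoho, "CART and best-ortho-basis: A connection," *Annals of Statistics*, vol. 25, 1997.

[20] P. P. Petrushev and V. A. Popov, *Rational Approximation of Real Functions*. Cambridge University Press, 1987.

[21] A. J. Macintyre and W. H. J. Fuchs, "Inequalities for the logarithmic derivatives of a polynomial," *Journal of the London Mathematical Society*, vol. 15, 1940.

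[22] A. Goldenshluger and O. Lepski, "Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality," *Annals of Statistics*, vol. 39, 2011.

[23] L. Birgé and P. Massart, "Gaussian model selection," *Journal of the European Mathematical Society*, vol. 3, 2001.
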